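# Half the Exponent Is Enough: Exact and Stable Order Averaging Beyond Precedence Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Order averaging tries to recover a reader's mean prediction over all $K!$ orders of a list from a few forward passes. One order and its reverse cancel every pairwise precedence effect. We determine the cost of cancelling all effects that depend on the relative order of $t\ge3$ candidates. The answer is $\Theta(K^{\lfloor t/2\rfloor})$ weighted passes, although these effects span $\Theta(K^t)$ dimensions. Our main theorem reaches this exponent stably: $O(K^{\lfloor t/2\rfloor+\varepsilon})$ passes, each added or subtracted with the same weight, give the exact mean and amplify unmodelled effects by a factor independent of $K$. For $t\ge4$ and any budget $o(K^{\lfloor t/2\rfloor})$, no procedure, even an adaptive and nonlinear one, asymptotically beats random orders in the worst case. The construction also gives signed orthogonal arrays of bounded total weight, within $\varepsilon$ of Rao's exponent, for every strength and every alphabet.

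## 1 Introduction

A language model that chooses among $K$ options or judges $K$ responses is sensitive to how they are listed. Averaging over all $K!$ orders removes this sensitivity, and practical designs imitate that average with a few passes. Yuan and Yuan (2026) identify what the usual $K$-pass designs miss. Rotation keeps precedence cycles and reversal removes them. Williams squares also balance slots and adjacencies, and leave a higher-order remainder.

This raises the question of what it costs to go further. After pairwise precedence come effects such as whether A lies between B and C, and in general arbitrary functions of the relative order of $t$ candidates. Cancelling all of them imposes $\Theta(K^t)$ linear conditions, and Carathéodory's theorem meets these with $O(K^t)$ weighted orders. The known lower bounds have order $K^{\lfloor t/2\rfloor}$ (Itoh et al., 2003; Bargachev, 2006).

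We show that the smaller exponent is correct once passes may be subtracted. Subtraction is dangerous in general, because huge cancelling weights magnify noise and every effect outside the model. The main work is therefore to keep the total absolute weight bounded. The mechanism has two steps. Candidates that already carry distinct labels are cheap to randomize jointly. Labels are expensive to produce, but a partition of $t$ candidates can be refined at most $t-1$ times, so that expense is incurred only a bounded number of times.

Our contributions are:

- **Stable exact designs.** We cancel all $t$-candidate precedence effects with $O(K^{\lfloor t/2\rfloor+\varepsilon})$ signed passes of bounded total weight (Theorem 1, Corollary A).
- **A general tool.** We construct signed hash families that separate every $t$-set exactly, and obtain the same exponent for every alphabet (Proposition 1, Corollary B).
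- **An all-or-nothing law.** For $t\ge4$, random sampling is asymptotically minimax below order $K^{\lfloor t/2\rfloor}$, and the error drops to zero at that order (Theorems 2 and 3). Exact auditing costs $\Theta(K^t)$ (Corollary C).

## 2 Theory: What Exact Averaging Costs

### 2.1 Readouts, precedence degree, and signed designs

Fix $t\ge3$, put $h=\lfloor t/2\rfloor$, and let $K\ge t$. An order $\pi\in S_K$ lists the candidates $[K]=\{0,\dots,K-1\}$ as $\pi(0),\dots,\pi(K-1)$. A readout $f$ is a scalar or vector function on $S_K$. Its uniform mean is $\mu$, and its order energy is $E_{\rm tot}=\mathbb E_\pi\|f(\pi)-\mu\|^2$.

Let $V_t$ be the span of the functions that depend only on the relative order of some set of at most $t$ candidates. These are the readouts of *precedence degree* at most $t$. Thus $V_2$ consists of the constants, gradient modes and curl modes of Yuan and Yuan, and $V_K$ contains every function. Write $E_{>t}$ for the squared $L^2$ distance from $f$ to $V_t$, summed over coordinates.

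A *weighted design* is a function $w:S_K\to\mathbb R$ with sum one. It is *$t$-exact* if $\sum_\pi w(\pi)f(\pi)=\mu$ for every $f\in V_t$. Equivalently, each ordering of each $t$-set receives total weight $1/t!$.

### 2.2 Stable designs at half the exponent

**Theorem 1 (Stable exact averaging).** *For every $t\ge3$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $K\ge t$ there are orders $\pi_1,\dots,\pi_m$, not necessarily distinct, and signs $\eta_j\in\{\pm1\}$ with sum $N$, such that*

$$m\le CK^{h+\varepsilon},\qquad N\ge m/C,$$

*and*

$$\frac1N\sum_{j=1}^m\eta_jf(\pi_j)=\mu\qquad\text{for every }f\in V_t.$$

**Corollary A (Robustness).** *Let $f$ be any readout and $\sigma$ a uniform anchor. Then $\hat\mu=N^{-1}\sum_j\eta_jf(\sigma\pi_j)$ is unbiased, and its Brier excess satisfies*

$$\mathbb E\|\hat\mu-\mu\|^2\le C^2E_{>t}.$$

*Independent centered noise of variance at most $\tau^2$ in each pass adds at most $C^2\tau^2/m$.*

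The orders come from sorting candidates by colour. A *signed law* is a finite system of real weights with sum one, and its *norm* is the sum of their absolute values. A *separator* on a set $X$ is a signed law on colourings of $X$ under which the colours of any $k\le t$ distinct points are uniformly distributed over $k$-tuples of distinct colours. Individual colourings have many collisions, but the collisions cancel exactly.

**Proposition 1 (Small separators).** *For every $t\ge3$ and $\varepsilon>0$ there is a constant $C$ such that every $[K]$ has a separator with at most $C$ colours and norm at most $C$, whose weights lie in $N^{-1}\mathbb Z$ for some positive integer $N\le CK^{h+\varepsilon}$.*

*Idea.* Write each candidate as $L$ digits from a Behrend set. A single linear equation then tests whether a group of digits are all equal. A tuple of length $t$ has at most $h$ disjoint groups of size at least two, which explains the exponent. These tests yield a cheap colouring of one digit, valid when candidates with different digits carry different auxiliary labels. We expand the exact colouring around the cheap one, digit by digit, and refine the labels at each correction. Every term with $t$ corrections vanishes.

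**Corollary B (Every alphabet).** *Let $\nu$ be a probability law on a finite alphabet $\Sigma$. There is a signed law on $\Sigma^K$ with support size $O_{t,\varepsilon,|\Sigma|}(K^{h+\varepsilon})$ and norm $O_{t,\varepsilon}(1)$ whose marginal on every $t$ coordinates is $\nu^{\otimes t}$.*

### 2.3 When design beats random sampling

Consider any procedure that evaluates a scalar readout at no more than $m$ orders and returns $\hat\mu$. It may be randomized, adaptive and nonlinear. Let $\mathrm{Risk}_t(K,m)$ be the infimum of the numbers $\gamma$ for which some procedure guarantees $\mathbb E(\hat\mu-\mu)^2\le\gamma E_{\rm tot}$ for all $f\in V_t$.

**Theorem 2 (Random orders are minimax below the threshold).** *Let $t\ge4$ and $1\le m\le\binom Kh$. Then*

$$\frac{\binom Kh-m}{m\left(\binom Kh-1\right)}\le\mathrm{Risk}_t(K,m)\le\frac{K!-m}{m(K!-1)}.$$

*In particular, $\mathrm{Risk}_t(K,m)=(1+o(1))/m$ when $m=o(K^h)$. For $t=3$ and $1\le m\le K-2$, the risk is at least $\frac{2(K-2-m)}{3m(K-1)}$.*

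*Idea.* Products of two functions of degree $h$ have degree at most $t$. Averaging all these products amounts to approximating a large identity matrix by a matrix of rank $m$ with the same trace.

**Theorem 3 (Exact order of growth).** *The least support size of a $t$-exact weighted design is $\Theta_t(K^h)$. It is at least $\binom Kh$ for $t\ge4$, at least $K-2$ for $t=3$, and at most*

$$t!\binom Kh+O_t(K^{h-1}\log^tK).$$

*Idea.* Expand the uniform law by inclusion–exclusion on a binary tree. A $t$-set can branch in at most $h$ disjoint subtrees. This removes the $\varepsilon$ from Theorem 1 but gives up the bound on the norm.

**Corollary C (Auditing costs more than averaging).** *The smallest nonempty set of orders on which no nonconstant $f\in V_t$ is constant has size $\dim V_t=\Theta_t(K^t)$.*

## 3 Related Work

**Order averaging.** The anchored framework, Brier excess and the pairwise modes are taken from Yuan and Yuan (2026), whose designs build on Williams (1949). Their Theorem 2(j) considers real row weights within one cyclic subgroup. We allow arbitrary rows and every fixed precedence degree.

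**Rankwise independence.** Equal-weight $t$-exact designs are known as $t$-rankwise independent families or perfect sequence covering arrays. Rank arguments give lower bounds for them (Itoh et al., 2003; Bargachev, 2006; Yuster, 2020). Tarui et al. (2003) construct such families with exponents $1$ for $t=3$ and $3$ for $t=4$, up to logarithms. Kuperberg et al. (2017) give size $K^{O(t)}$ in general. We know of no earlier general construction with exponent $\lfloor t/2\rfloor$, even with unrestricted real weights.

**Half-exponent formulas.** Binary BCH codes attain the exponent in Rao's (1947) bound for orthogonal arrays (Alon et al., 1986), and Kuperberg (2006) uses them for polynomial cubature. Over $\mathbb F_q$, BCH codes give the exponent $\lceil(t-1)(1-1/q)\rceil$. Lee (2016) decomposes elementary symmetric polynomials at half the exponent using large signed coefficients. Pratt (2019) relates this to the lower bound of Alon and Gutner (2009) for perfectly balanced hash families, of which our separators are a signed analogue.

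**Methods.** The sphere construction is Behrend's (1946), and its use for multiparty equality tests goes back to Chandra et al. (1983). Signed weights in derandomization appear in Braverman et al. (2018). The expansion in Theorem 3 is of Smolyak's (1963) type. The trace argument in Theorem 2 follows the quadrature lower bounds of Vybíral (2020). The main new step is the terminating expansion with refined labels in §A.3.

## 4 Conclusion

With signed weights, cancelling all $t$-candidate precedence effects takes $\Theta(K^{\lfloor t/2\rfloor})$ passes, and stability costs at most an arbitrarily small power of $K$ more. For $t\ge4$, smaller orders of growth give no asymptotic worst-case gain over random orders. The advantage of a $K$-pass design on long lists must therefore come from further structure in the reader.

## Limitations

Our designs subtract some passes, so the optimal exponent for nonnegative weights is not settled here. The constant in Theorem 1 is very large, and we claim no practical gain for short lists. Arbitrary slot and adjacency effects do not have bounded precedence degree. Unary slot effects can be removed as well at $K$ times the cost, by applying all $K$ cyclic relabellings to each row.

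## Appendix A: Complete Proofs

### A.1 Setting and Notation

**Signed measures.** For a signed measure $\lambda$ on a finite set, write $\lambda[F]=\sum_\omega\lambda(\omega)F(\omega)$. Drawing objects independently means taking the product measure. Applying a map to them means taking the pushforward.

**Patterns.** The *pattern* of $x=(x_1,\dots,x_k)$ is the partition of $\{1,\dots,k\}$ by equality of entries. For a partition $\Pi$, let $e_\Pi(x)$ indicate that $x$ is constant on each block of $\Pi$. This is the sum of the indicators of the patterns at least as coarse as $\Pi$. By Möbius inversion, each pattern indicator is an integer combination of the $e_\Pi$, with coefficients independent of the ambient set.

Given a set of at least $t$ colours and $k\le t$, let $U_x$ be the uniform probability law on colour vectors with the same pattern as $x$. Its marginal on a subtuple $x'$ is $U_{x'}$. A signed law on colourings $g$ of $X$ is a separator exactly when

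$$g(x):=(g(x_1),\dots,g(x_k))\ \text{ has law }U_x\qquad(x\in X^k,\ k\le t).$$

**Cost.** In §§A.2–A.3, the integer $L$ and the prime $p>t$ are fixed along with $t$, while $s\ge1$ varies. Put $Y=\mathbb F_p^{t-1}$, so that $|Y|\ge t$. A family of signed measures indexed by $s$ has *cost* $c\in\mathbb Z_{\ge0}$ if there is a positive integer $C_0$, independent of $s$, such that

- the norms are at most $C_0$, and
- all weights lie in $(C_0p^{cs})^{-1}\mathbb Z$.

Pushforwards preserve cost, and products add costs. A fixed rational linear combination has the maximum of the costs of its terms. A uniform $c\times s$ matrix over $\mathbb F_p$ has cost $c$.

### A.2 Auxiliary Lemmas

**Lemma A.1 (Symmetrization).** *Let $\lambda$ be a signed measure on colourings of $X$ by a set of at least $t$ colours. Suppose that $\lambda[e_\Pi(g(x))]=e_\Pi(x)$ for all $k\le t$, all $x\in X^k$ and all $\Pi$. Then composing $g$ with an independent uniform permutation of the colours gives a separator.*

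*Proof.* The partition into singletons shows that $\lambda$ has total weight one. By Möbius inversion, the event that $g(x)$ has a given pattern has weight one for the pattern of $x$, and weight zero for every other pattern. Colour permutations act transitively on the vectors with a given pattern, so they spread each of these weights evenly. ∎

**Lemma A.2 (An expensive separator).** *There is a separator $\mathsf P$ on $\mathbb F_p^s$ with colour set $Y$ and cost $t-1$.*

*Proof.* For $0\le j\le t-1$, let $\lambda_j$ be the law of $x\mapsto Ax\in Y$, where the first $j$ rows of $A$ are independent and uniform, and the other rows are zero. Given $x$ and $\Pi$, let $r\le t-1$ be the dimension spanned by the differences $x_i-x_{i'}$ within blocks of $\Pi$. Then $\lambda_j[e_\Pi(g(x))]=p^{-jr}$. Define rationals $\alpha_j$ by

$$\sum_{j=0}^{t-1}\alpha_jz^j=\prod_{i=1}^{t-1}\frac{z-p^{-i}}{1-p^{-i}}.$$

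Setting $z=p^{-r}$ gives $\sum_j\alpha_j\lambda_j[e_\Pi(g(x))]=\mathbf 1[r=0]=e_\Pi(x)$. Apply Lemma A.1. ∎

**Lemma A.3 (Behrend digits).** *Let $b=\lfloor p/t\rfloor$. There is a set $D\subseteq\mathbb F_p^s$ with $|D|\ge b^s/(sb^2)$ such that, for $2\le j\le t$ and $d_1,\dots,d_j\in D$,*

$$d_1+\dots+d_{j-1}=(j-1)d_j\iff d_1=\dots=d_j.$$

*Proof.* The squared Euclidean norm takes at most $sb^2$ values on $\{0,\dots,b-1\}^s$. Let $D$ be a largest level set. Both sides of the equation have coordinates in $[0,p)$, so equality modulo $p$ is equality over $\mathbb Z$. An average of points on a sphere lies on that sphere only if the points coincide. The converse is immediate. ∎

**Lemma A.4 (A cheap colouring for labelled points).** *For each fixed finite label set $R$ there is a signed law $\mathsf G_R$ on maps $G:R\times D\to Y$, of cost $h$, with the following property. If $k\le t$ and the pairs $(\rho_i,d_i)\in R\times D$, $1\le i\le k$, satisfy*

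$$\rho_i=\rho_{i'}\ \Longrightarrow\ d_i=d_{i'},\tag{1}$$

*then $(G(\rho_i,d_i))_{i\le k}$ has law $U_d$, where $d=(d_1,\dots,d_k)$.*

*Proof.* *Equality tests.* Let $B_1,\dots,B_r$ be the nonsingleton blocks of a partition $\Pi$ of $\{1,\dots,k\}$. Then $r\le h$. For $z\in(\mathbb F_p^h)^k$, let $\Lambda_j(z)$ be the $j$th coordinate of $\sum_{i\in B_j}(z_i-z_{\max B_j})$, and put

$$\tilde e_\Pi(z)=\prod_{j=1}^r\frac{p\,\mathbf 1[\Lambda_j(z)=0]-1}{p-1}.$$

Let $A$ be a uniform $h\times s$ matrix and write $Ad=(Ad_1,\dots,Ad_k)$. The factors of $\tilde e_\Pi(Ad)$ use different rows of $A$, so they are independent. Factor $j$ has mean one if $\sum_{i\in B_j}(d_i-d_{\max B_j})=0$, and mean zero otherwise. Lemma A.3 therefore gives $\mathbb E_A\tilde e_\Pi(Ad)=e_\Pi(d)$.

For fixed $y\in Y^k$, the function $d\mapsto U_d(y)$ is a rational multiple of a pattern indicator. Hence there is a rational-valued function $M_y$ on $(\mathbb F_p^h)^k$, independent of $s$, with

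$$\mathbb E_AM_y(Ad)=U_d(y)\qquad(d\in D^k).\tag{2}$$

*Realization by colourings.* Put $Z=R\times\mathbb F_p^h$ and fix a linear order on $R$. Consider the following functions of a map $\Gamma:Z\to Y$:

$$\prod_{\zeta\in T}\mathbf 1[\Gamma(\zeta)=y_\zeta],\qquad T\subseteq Z,\quad y\in(Y\setminus\{0\})^T.$$

They form a basis of the rational functions on $Y^Z$, because $1$ and the indicators of the nonzero colours form a basis in each coordinate. A rational signed measure on $Y^Z$ can therefore be defined by prescribing their integrals arbitrarily. We prescribe:

- the value $1$ for $T=\varnothing$;
- the value $M_y(z)$ for $T=\{(\rho_1,z_1),\dots,(\rho_k,z_k)\}$ with $\rho_1<\dots<\rho_k$ and $1\le k\le t$;
- the value $0$ for every other $T$.

This signed law does not depend on $s$, so it has cost zero. Draw $\Gamma$ from it, draw $A$ independently, and set $G(\rho,d)=\Gamma(\rho,Ad)$. The resulting law $\mathsf G_R$ has cost $h$.

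*Verification.* Suppose first that the labels are distinct, and list them in increasing order. By (2), every event that prescribes nonzero colours on a subtuple has the same weight under $\mathsf G_R$ as under $U_d$. The indicators of these events, including the empty prescription, form a basis of the functions on $Y^k$. The two laws are therefore equal. Under (1), a repeated label only repeats an entire pair $(\rho_i,d_i)$, and the claim follows by duplicating coordinates. ∎

Nothing is asserted about $\mathsf G_R$ when (1) fails. The next construction cancels those cases.

### A.3 Proposition 1: Small Separators

We construct a separator on $D^L$ with colour set $Y^L$. Write $x^\ell$ for the $\ell$th digit of $x\in D^L$. For a label set $R$, let $\mathsf H_R$ be the law of the map $(\rho,d)\mapsto P(d)$, where $P\sim\mathsf P$. It has cost $t-1$, and it gives the law $U_d$ whatever the labels are.

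**The terms.** For $I\subseteq\{1,\dots,L\}$, the label set at level $\ell$ is

$$R_{I,\ell}=Y^{\{j\in I:\ j<\ell\}}.$$

Define a signed measure $W_I$ on colourings of $D^L$ by drawing the following objects independently:

1. a labelling map $P_j\sim\mathsf P$ for each $j\in I$;
2. a map $G_\ell\sim\mathsf G_{R_{I,\ell}}$ for each $\ell\notin I$;
3. a map $G_\ell\sim\mathsf H_{R_{I,\ell}}-\mathsf G_{R_{I,\ell}}$ for each $\ell\in I$.

The label of $x$ at level $\ell$, and the colour of $x$, are

$$\rho_\ell(x)=\big(P_j(x^j)\big)_{j\in I,\ j<\ell},\qquad g(x)=\big(G_\ell(\rho_\ell(x),x^\ell)\big)_{\ell=1}^L.$$

Put

$$W=\sum_{|I|\le t-1}W_I.$$

Since $h\le t-1$, the measure $W_I$ has cost $(L-|I|)h+2|I|(t-1)$. The number of terms is independent of $s$, so $W$ has cost

$$c=Lh+2t^2.\tag{3}$$

**Their values.** Fix $k\le t$, a tuple $x=(x_1,\dots,x_k)$ in $D^L$, and a partition $\Pi$. Put $d^\ell=(x_1^\ell,\dots,x_k^\ell)$ and $e_\ell=e_\Pi(d^\ell)$.

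The map $P_j$ affects $g(x)$ only through the vector $y^j=P_j(d^j)$. By Lemma A.2, this vector has the ordinary probability law $U_{d^j}$. We may therefore draw independent vectors $y^j\sim U_{d^j}$ for all $j\le L$, and use these same vectors for every $I$. Given them, define

$$a_\ell(I)=\mathsf G_{R_{I,\ell}}\Big[e_\Pi\Big(\big(G(\rho_\ell(x_i),x_i^\ell)\big)_{i\le k}\Big)\Big].$$

This number depends on $I$ only through $I\cap\{1,\dots,\ell-1\}$. The corresponding integral under $\mathsf H_{R_{I,\ell}}$ is $e_\ell$. Two colours in $Y^L$ agree exactly when all their coordinates agree, so

$$W_I[e_\Pi(g(x))]=\mathbb E_y\Big[\prod_{\ell\notin I}a_\ell(I)\prod_{\ell\in I}\big(e_\ell-a_\ell(I)\big)\Big].\tag{4}$$

**The full sum telescopes.** Fix the vectors $y^j$ and sum the product in (4) over all $I$. Pair each $I\subseteq\{1,\dots,L-1\}$ with $I\cup\{L\}$. Their first $L-1$ factors agree, and their last factors sum to $e_L$. Repeating this for $L-1,\dots,1$ gives

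$$\sum_{I\subseteq\{1,\dots,L\}}W_I[e_\Pi(g(x))]=\prod_{\ell=1}^Le_\ell=e_\Pi(x).\tag{5}$$

**Terms with $|I|\ge t$ vanish.** Each $y^j$ has the same pattern as $d^j$. Thus $x_i$ and $x_{i'}$ have the same label at level $\ell$ exactly when they agree in every digit $j\in I$ with $j<\ell$.

Start with the one-block partition of $\{1,\dots,k\}$ and refine it successively by the digits in $I$, taken in increasing order. At most $k-1\le t-1$ of these refinements are strict. If $|I|\ge t$, some digit $\ell\in I$ therefore causes no refinement. At that level, equal labels imply equal digits, which is condition (1). Lemma A.4 gives $a_\ell(I)=e_\ell$, and the product in (4) is zero.

Together with (5), this proves $W[e_\Pi(g(x))]=e_\Pi(x)$. Lemma A.1 turns $W$ into a separator. Its cost is still (3), because the colour set $Y^L$ is fixed.

**Parameters.** Choose $\delta\in(0,1)$ and $L$ so that

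$$\frac{h+2t^2/L}{1-\delta}\le h+\varepsilon.$$

Then choose a prime $p>t$ with $\lfloor p/t\rfloor>p^{1-\delta}$. By Lemma A.3, there is $s_0$ such that $|D|\ge p^{(1-\delta)s}$ for all $s\ge s_0$. Given $K$, take

$$s=\max\Big\{s_0,\ \Big\lceil\frac{\log_pK}{(1-\delta)L}\Big\rceil\Big\}.$$

Then $|D|^L\ge K$, so we can embed $[K]$ in $D^L$ and restrict the separator. Its norm is at most $C_0$, and its weights have the common denominator

$$N=C_0p^{cs}=O_{t,\varepsilon}\big(K^{c/((1-\delta)L)}\big)=O_{t,\varepsilon}(K^{h+\varepsilon}).\qquad∎$$

### A.4 Theorem 1 and Corollaries A and B

*Proof of Theorem 1.* Draw a colouring from the separator of Proposition 1. Sort the candidates by a fixed linear order on the colours, breaking ties by index, and let $w$ be the resulting signed law on $S_K$.

The relative order of $t$ given candidates is a function of their colours. These colours are uniform over distinct $t$-tuples, so the relative order is uniform and $w$ is $t$-exact. The norm of $w$ is at most the constant $C$ of Proposition 1, and $Nw$ is integer-valued.

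List each $\pi$ exactly $N|w(\pi)|$ times, with the sign of $w(\pi)$. The signs sum to $N$, and the list has length $m\le CN\le C^2K^{h+\varepsilon}$. Enlarging $C$ completes the proof. ∎

*Proof of Corollary A.* Each $\sigma\pi_j$ is uniform and $\sum_j\eta_j=N$, so $\hat\mu$ is unbiased. Let $f_\perp$ be the component of $f$ orthogonal to $V_t$. It has mean zero. Since $V_t$ is invariant under relabelling the candidates,

$$\hat\mu-\mu=\frac1N\sum_j\eta_jf_\perp(\sigma\pi_j).$$

By the triangle inequality, the $L^2$ norm of this function of $\sigma$ is at most $(m/N)\sqrt{E_{>t}}$. Independent noise contributes variance at most $m\tau^2/N^2\le C^2\tau^2/m$. ∎

*Proof of Corollary B.* Draw a colouring from Proposition 1, and independently assign i.i.d. symbols with law $\nu$ to the colours. Distinct colours receive independent symbols, so every $t$-coordinate marginal is $\nu^{\otimes t}$. The norm is at most $C$, and the support has at most $CN|\Sigma|^C$ points. ∎

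### A.5 Theorem 2: The Minimax Bound

**Lemma A.5 (Dimension).** *For $2\le k\le K$, we have $\binom Kk\le\dim V_k\le k!\binom Kk$.*

*Proof.* The indicators of the orderings of $k$-sets span $V_k$, which gives the upper bound.

For a $k$-set $S$, put $x=\min S$ and $T=S\setminus\{x\}$. Let $u_S\in V_k$ indicate that $x$ comes after every member of $T$. Let $\pi_S$ list $0,\dots,x-1$, then $T$, then $x$, then the remaining candidates, with each group in increasing order. In $\pi_S$, only members of $T$ precede a smaller candidate. Hence $u_{S'}(\pi_S)=1$ forces $T'=T$ and $x'\ge x$. Since $u_S(\pi_S)=1$, the matrix $(u_{S'}(\pi_S))$ is unitriangular, and the $u_S$ are linearly independent. ∎

**Lemma A.6 (Trace bound).** *Let $v_1,\dots,v_J:S_K\to\mathbb R^n$. Suppose that all entries of $v_jv_j^\top$ lie in $V_t$, that $\mathbb E_\pi v_jv_j^\top=I_n$, and that $J^{-1}\sum_j\|v_j(\pi)\|^2=n$ for every $\pi$. Put $q=J^{-1}\sum_j\mathbb E_\pi\|v_j\|^4$. Then*

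$$(q-n)\,\mathrm{Risk}_t(K,m)\ge n^2/m-n.$$

*Proof.* Let the scalar $Z_0$ and the entries of the $n\times n$ matrices $Z_1,\dots,Z_J$ be independent standard Gaussians. For $\theta>0$, consider the random readout

$$f(\pi)=\theta Z_0+J^{-1/2}\sum_jv_j(\pi)^\top Z_jv_j(\pi).$$

It lies in $V_t$, and its mean over orders is $\mu=\theta Z_0+J^{-1/2}\sum_j\operatorname{tr}Z_j$. Also

$$\mathbb E\,E_{\rm tot}=J^{-1}\sum_j\mathbb E_\pi\|v_jv_j^\top-I_n\|_F^2=q-n.$$

Fix orders $\pi_1,\dots,\pi_m$ and real numbers $w_1,\dots,w_m$ with sum $u$. The symmetric matrices $M_j=\sum_iw_iv_j(\pi_i)v_j(\pi_i)^\top$ have rank at most $m$, so $\|M_j\|_F^2\ge(\operatorname{tr}M_j)^2/m$. Their average trace is $un$. By convexity,

$$\begin{aligned}
\mathbb E\Big(\mu-\sum_iw_if(\pi_i)\Big)^2
&=\theta^2(1-u)^2+J^{-1}\sum_j\|I_n-M_j\|_F^2\\
&\ge\theta^2(1-u)^2+n-2un+u^2n^2/m.
\end{aligned}$$

Let $\beta_\theta$ be the minimum of the last expression over $u$. Then $\beta_\theta\to n^2/m-n$ as $\theta\to\infty$. By joint Gaussianity, $\mu$ is a linear combination of $f(\pi_1),\dots,f(\pi_m)$ plus a centered residual that is independent of these values. That residual has variance at least $\beta_\theta$.

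Now take any procedure, fix its internal randomness, and pad it to exactly $m$ queries. The event that it queries a given sequence $\pi_1,\dots,\pi_m$ is determined by $f(\pi_1),\dots,f(\pi_m)$, and so is its output on that event. Its mean squared error conditional on the event is therefore at least $\beta_\theta$. Sum over sequences and average over the internal randomness. A procedure with guarantee $\gamma$ must satisfy $\gamma(q-n)\ge\beta_\theta$. Let $\theta\to\infty$. ∎

*Proof of Theorem 2.* The upper bound is the usual variance formula for the mean of $m$ orders sampled without replacement.

For $t\ge4$, take $J=1$ and let the coordinates of $v$ be an orthonormal basis of $V_h$, of dimension $n$. Their pairwise products lie in $V_{2h}\subseteq V_t$. Relabelling the candidates acts orthogonally on $V_h$ and transitively on orders. Hence $\|v(\pi)\|^2$ is constant and equal to $n$, and $q=n^2$. Lemma A.6 gives the lower bound $(n-m)/(m(n-1))$. This is nondecreasing in $n$, and $n\ge\binom Kh$ by Lemma A.5.

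For $t=3$, let $\phi_{xy}$ equal $1$ if $x$ precedes $y$, and $-1$ otherwise. For distinct $x,y,z$, the product $\phi_{xy}\phi_{xz}$ lies in $V_3$. It equals $-1$ exactly when $x$ is in the middle, so its mean is $1/3$. The vector $(\phi_{xy})_{y\ne x}$ thus has second-moment matrix $\frac23I+\frac13\mathbf 1\mathbf 1^\top$.

Let $v_x$ be $\sqrt{3/2}$ times the projection of this vector onto $\mathbf 1^\perp\cong\mathbb R^n$, where $n=K-2$. Then $\mathbb Ev_xv_x^\top=I_n$. The value $\|v_x\|^2$ depends only on the slot occupied by $x$, so its average over $x$ is constant and equal to $n$. Finally, $\|v_x\|^2\le\frac32(K-1)$ gives $q\le\frac32(K-1)n$. Apply Lemma A.6 with $J=K$. ∎

### A.6 Theorem 3 and Corollary C

*Proof of Theorem 3.* A $t$-exact design has zero risk, so the lower bounds follow from Theorem 2.

**Tree expansion.** Take a full binary tree of depth $\lceil\log_2K\rceil$ whose leaves are $0,\dots,K-1$ from left to right. Let $T$ be a set of internal nodes closed under taking ancestors. Deleting $T$ leaves $|T|+1$ subtrees, whose leaf sets we call *cells*. Let $\nu_T$ arrange the cells uniformly at random and list each cell in increasing order. The law that $\nu_T$ induces on a set $S$ depends only on the partition of $S$ into cells.

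For an antichain $A$ of internal nodes, possibly empty, let $\bar A$ consist of $A$ and its ancestors. Put

$$\Delta_A=\sum_{B\subseteq A}(-1)^{|B|}\nu_{\bar A\setminus B}.$$

The pairs $(A,B)$ with $\bar A\setminus B=T$ correspond bijectively to the sets $B$ of internal nodes that are roots of cells of $T$: given $B$, the antichain $A$ consists of the lowest nodes of $T\cup B$. The signs cancel unless every cell of $T$ is a single leaf. Hence $\sum_A\Delta_A$ is the uniform law on $S_K$.

Say that a node *splits* a $t$-set $S$ if both of its child subtrees meet $S$. If some $v\in A$ does not split $S$, the terms $B$ and $B\triangle\{v\}$ induce the same law on $S$, so $\Delta_A$ induces zero. The nodes of an antichain have disjoint subtrees, so at most $h$ of them split $S$. We now modify each $\Delta_A$ without changing its marginal on any $t$-set.

**Terms with $|A|>h$.** These have zero marginals, and we discard them.

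**Terms with $|A|=h$.** In every summand, merge all cells outside the subtrees of $A$ into one increasing cell. If $t$ is odd, arrange all cells uniformly. If $t$ is even, put the merged cell last and arrange the others uniformly.

If some node of $A$ does not split $S$, the same pairwise cancellation still gives zero. Otherwise at most $t-2h$ members of $S$ lie in the merged cell, and the law induced on $S$ by each summand is unchanged.

Every order now used is an arrangement of the $2h$ child subtrees of $A$ and the merged cell, with the merged cell last when $t$ is even. Each $A$ thus uses at most $t!$ orders, and there are at most $\binom Kh$ such antichains.

**Terms with $|A|<h$.** There are $O_t(K^{h-1})$ summands, each with $r=O_t(\log K)$ cells. The relative-order probabilities of all sets of $\min(t,r)$ cells form a vector with at most $r^t$ coordinates. By Carathéodory's theorem, some probability law on at most $r^t+1$ arrangements has the same vector. Replace the summand by that law.

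The resulting design is $t$-exact and has the stated support size. ∎

*Proof of Corollary C.* On any nonempty set of fewer than $\dim V_t$ orders, some nonzero $f\in V_t$ vanishes, and such an $f$ is not constant. Conversely, the evaluation functionals span the dual of $V_t$, so some $\dim V_t$ of them form a basis. A function in $V_t$ that is constant on those orders is constant everywhere. Lemma A.5 gives the order of growth. ∎
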